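\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\III}{\mathbb{I}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\GGG}{\mathcal{G}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Prediction with expert advice under\\ an arbitrary family of mixable loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov and Vovk showed that a learner can compete with $N$ experts under $M$ mixable proper loss functions at once with regret $\ln(MN)$, and asked whether the dependence on $M$ is optimal. We determine the optimal horizon-free regret for every family of such loss functions, finite or infinite, that contains the log loss function, for any finite number of outcomes. Let a rival be compared with a forecaster who knows the true probabilities, and let the rival pick the loss function after seeing the data. The minimax regret is the largest advantage that the rival can obtain with probability $1/N$, up to a factor that tends to $1$ as $N\to\infty$ uniformly over all families. For every $N$ it is of order $\ln N$ plus the rival's largest expected advantage. When performance is evaluated on a family of groups of steps, the second term is equivalent to a combinatorial quantity, the one-sided entropy of the family. For the worst family of $M$ loss functions, the bound $\ln(MN)$ is optimal to within $1/(N-1)$.
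\end{abstract}

\section{Introduction}

In online prediction with expert advice, $N$ experts forecast the next outcome, a learner makes his own forecast, and the outcome is then disclosed. Nothing is assumed about the source of the outcomes. If the forecasts are scored by one mixable loss function, the learner's cumulative loss need never exceed that of any expert by more than $\ln N$ \cite{V98}. (We scale all loss functions to be $1$-mixable.)

Often there is no good reason to prefer one loss function to another. Chernov and Vovk \cite{CV09} allowed each expert to bring his own. They deduced that regret $\ln(MN)$ is attainable under $M$ mixable proper loss functions simultaneously, and left the optimality of the dependence on $M$ open. The same goal is now studied under the name of omniprediction \cite{GKRSW,OKK}. The work closest to ours is by Liu, Luo, and Ratliff \cite{LLR}. For binary outcomes and the family of all mixable proper loss functions, they show that the regret over $T$ steps grows as $T^{1/3}$, up to logarithmic factors. Their construction also shows that a term of order $\ln M$ is sometimes necessary.

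These results do not say what a given family of loss functions costs, or even whether it admits bounded regret. Counting its members is not enough: a family and its convex hull have the same regret.

This paper answers the question for every family containing the log loss function. The answer comes from a statistical problem with no learner in it. The outcomes are drawn from a known distribution, and a rival forecaster tries to appear better than that distribution by choosing the loss function in hindsight. We prove that the minimax regret is asymptotically equal to the critical value of his advantage at significance level $1/N$. We also prove that the regret is of order $\ln N$ plus the largest possible mean of his advantage. Thus the cost of not knowing the best expert and the cost of not knowing the loss function add up.

We then make the second cost explicit in two settings. The first is that of specialists \cite{FSSW,BM}, also known as multi-group learning \cite{BL}. The earlier bounds for infinite families of groups that we know of grow with the horizon (see, e.g., \cite{DHL}). We find a combinatorial quantity that gives the optimal horizon-free regret up to a constant factor. The second setting is that of binary outcomes, where we also answer the question of \cite{CV09} up to an additive term $1/(N-1)$.

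We consider finitely many outcomes, forecasts that give each outcome positive probability, deterministic strategies, and bounds that do not depend on the horizon. Our strategy is explicit in terms of a value function, but we do not claim that it is computationally efficient.

\section{Multiobjective prediction with expert advice}
\label{sec:protocol}

In this section we fix the protocol and recall the known bound.

Let $\Omega$ be a set of $K\ge2$ \emph{outcomes} and $\PPP$ the set of strictly positive probability vectors on $\Omega$. Let $X$ be a non-empty set of \emph{signals}; a one-element $X$ gives the usual setting. A \emph{loss function} is a map $\lambda:X\times\PPP\times\Omega\to\bbbr$. Let $\LLL$ be the set of loss functions such that
\begin{equation}\label{eq:L}
  \sum_{j\in\Omega}p_j\,\e^{\lambda(x,p,j)-\lambda(x,q,j)}\le1
  \qquad\text{for all }x\in X,\ p,q\in\PPP.
\end{equation}
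The \emph{log loss function} $-\ln p_j$ satisfies (\ref{eq:L}) with equality.

If $\lambda$ is an $\eta$-mixable proper scoring rule, then $\eta\lambda\in\LLL$ \cite{CV09,CKZV}. Indeed, for $\epsilon\in(0,1)$ mixability provides a prediction $p'$ with
$\e^{-\eta\lambda(p',j)}\ge(1-\epsilon)\e^{-\eta\lambda(p,j)}+\epsilon\e^{-\eta\lambda(q,j)}$
for all $j$. Comparing the expected losses of $p$ and $p'$ under $p$ gives
$\sum_jp_j\ln(1-\epsilon+\epsilon\e^{\eta(\lambda(p,j)-\lambda(q,j))})\le0$.
It remains to divide by $\epsilon$ and let $\epsilon\to0$.

The game is specified by a non-empty family $\Lambda\subseteq\LLL$ and an integer $N\ge2$.

\bigskip
\noindent\textsc{Multiobjective prediction with expert advice}\nopagebreak

\smallskip
\noindent
FOR $t=1,2,\dots$:\\
\hspace*{2em}Reality announces $x_t\in X$.\\
\hspace*{2em}Experts $1,\dots,N$ announce $\gamma^1_t,\dots,\gamma^N_t\in\PPP$.\\
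\hspace*{2em}Learner announces $\pi_t\in\PPP$.\\
\hspace*{2em}Reality announces $\omega_t\in\Omega$.\\
END FOR

\bigskip
\noindent
The \emph{minimax regret} $R_N(\Lambda)\in[0,\infty]$ is the infimum of the numbers $\rho$ for which Learner has a strategy guaranteeing
$$
  \sum_{t=1}^T\bigl(\lambda(x_t,\pi_t,\omega_t)-\lambda(x_t,\gamma^n_t,\omega_t)\bigr)\le\rho
  \qquad\text{for all $T$, $n$, and $\lambda\in\Lambda$}.
$$

\begin{theorem}[\cite{CV09,CKZV}]\label{thm:known}
If $\Lambda$ has $M$ elements, then $R_N(\Lambda)\le\ln(MN)$.
\end{theorem}

\section{Prediction with an arbitrary family of loss functions}
\label{sec:main}

Write $g(x,p,q,j)$ for the function $\lambda\mapsto\lambda(x,p,j)-\lambda(x,q,j)$. By (\ref{eq:L}) it belongs to the space $\ell^\infty(\Lambda)$ of bounded functions on $\Lambda$. For $f\in\ell^\infty(\Lambda)$ we write $\sup f:=\sup_\lambda f(\lambda)$ and $\|f\|:=\sup|f|$.

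A \emph{contest} $(x,P,\Gamma)$ of length $T\ge0$ consists of a signal $x_s$ for each sequence $s$ of fewer than $T$ outcomes, and two strictly positive distributions $P$ and $\Gamma$ on $\Omega^T$. Let $p_s,\gamma_s\in\PPP$ be their conditional distributions of the outcome following $s$. For $\omega\in\Omega^T$ set
$$
  G_{P,\Gamma}(\omega):=\sum_{t=1}^T g(x_{s_t},p_{s_t},\gamma_{s_t},\omega_t),
  \qquad
  S(\omega):=\sup G_{P,\Gamma}(\omega),
$$
where $s_t:=(\omega_1,\dots,\omega_{t-1})$. We think of $P$ as the true distribution and of $\Gamma$ as a rival. Then $S$ is the rival's advantage under the loss function most favourable to him. Define the \emph{mean advantage} and the \emph{critical value}
$$
  A(\Lambda):=\sup\E_PS,
  \qquad
  r_N(\Lambda):=\inf\Bigl\{r\Bigm|\sup P(S>r)<\frac1N\Bigr\},
$$
both suprema being over all contests of all lengths.

Below, $C$ denotes positive constants depending only on $K$, and $C_\epsilon$ those depending only on $K$ and $\epsilon$. Their values may change from line to line. Our main result is the following.

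\begin{theorem}\label{thm:main}
For every $\Lambda$ and $N$ we have $R_N(\Lambda)\le r_N(\Lambda)$. If $\Lambda$ contains the log loss function and $N\ge3$, then
$$
  R_N(\Lambda)\le r_N(\Lambda)\le\left(1+C\sqrt{\frac{\ln\ln N}{\ln N}}\right)R_N(\Lambda).
$$
\end{theorem}

The factor does not depend on $\Lambda$, so the family may vary with $N$. The next theorem separates the contributions of the experts and of the loss functions.

\begin{theorem}\label{thm:order}
For every $\Lambda$, $N$, and $\epsilon>0$,
\begin{equation}\label{eq:upper}
  R_N(\Lambda)\le(1+\epsilon)\ln N+A(\Lambda)+C_\epsilon\sqrt{A(\Lambda)\ln N}.
\end{equation}
If $\Lambda$ contains the log loss function, then
\begin{equation}\label{eq:lower}
  R_N(\Lambda)\ge\max\left\{\ln N,\ \frac{A(\Lambda)}{1+C/\sqrt N}\right\}.
\end{equation}
\end{theorem}

\noindent
Both theorems are proved in Section~\ref{sec:proof}. Theorem~\ref{thm:order} has the following immediate consequences.

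\begin{corollary}\label{cor:main}
Let $\Lambda$ contain the log loss function.
\begin{enumerate}
\item[(a)] $R_N(\Lambda)$ is within a factor of $C$ of $\ln N+A(\Lambda)$.
\item[(b)] Either $R_N(\Lambda)=\infty$ for all $N\ge2$, or $R_N(\Lambda)\sim\ln N$ as $N\to\infty$.
\item[(c)] If $\Lambda$ varies with $N\to\infty$ so that $A(\Lambda)$ is finite and $\ln N=o(A(\Lambda))$, then $R_N(\Lambda)\sim A(\Lambda)$.
\end{enumerate}
\end{corollary}

By (b), if two experts can be matched with any bounded regret at all, then many experts can be matched with the same leading constant as under the log loss function alone.

Theorem~\ref{thm:known} corresponds to a union bound over $\Lambda$. By (\ref{eq:L}) we have $\E_P\exp G_{P,\Gamma}\le1$ at each $\lambda$, so a family of size $M$ has $r_N(\Lambda)\le\ln(MN)$ and $A(\Lambda)\le\ln M$. In general, $A(\Lambda)$ is a supremum over trees, like the offset complexities of \cite{RS}. The next two sections evaluate it.

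\section{Prediction with specialist evaluators}
\label{sec:groups}

Let $\GGG$ be a non-empty family of subsets of $X$, called \emph{groups}. Learner now has to match each expert on each group $B\in\GGG$, counting only the steps with $x_t\in B$. For a fixed $\lambda_0\in\LLL$, this is our game for the family
$$
  \Lambda_{\GGG}:=\{\III_B(x)\,\lambda_0(x,p,j)\mid B\in\GGG\}\subseteq\LLL.
$$

A \emph{questionnaire} for $\GGG$ is a finite binary tree of the following kind. Each internal node carries a signal $x$ and a number $p\in(0,1)$. Its two outgoing edges are the answers ``in'' and ``out'' to the question whether $x$ belongs to an unknown group. For each leaf, some $B\in\GGG$ must agree with all the answers on the path to that leaf.

Walk from the root to a leaf, answering ``in'' at each node with its probability $p$. The \emph{one-sided entropy} of $\GGG$ is
$$
  h(\GGG):=\sup\E\sum_{\text{answers ``in''}}\ln\frac1p,
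$$
the supremum being over all questionnaires. If we also charged $\ln\frac1{1-p}$ for the answers ``out'', the expectation would be the Shannon entropy of the leaf. Its supremum would be $\ln|\GGG|$, the term in Theorem~\ref{thm:known}. It turns out that only the answers ``in'' have to be paid for.

\begin{theorem}\label{thm:groups}
For every $\GGG$ and $\lambda_0$ we have $A(\Lambda_{\GGG})\le Ch(\GGG)$. If $\lambda_0$ is the log loss function, then also $A(\Lambda_{\GGG})\ge h(\GGG)$. If in addition $X\in\GGG$, then for all $N\ge2$
$$
  C^{-1}\bigl(\ln N+h(\GGG)\bigr)\le R_N(\Lambda_{\GGG})\le C\bigl(\ln N+h(\GGG)\bigr).
$$
\end{theorem}

\noindent
The proof is given in Section~\ref{sec:special}. For the rest of this section, $\lambda_0$ is the log loss function.

Let $L(\GGG)$ be the supremum of the lengths of sequences $(x_1,B_1),(x_2,B_2),\dots$ in $X\times\GGG$ such that each $B_k$ contains $x_k$ but none of $x_1,\dots,x_{k-1}$. This is a version of the eluder dimension of \cite{RVR}, taken relative to the empty set.

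\begin{corollary}\label{cor:groups}
Let $X\in\GGG$. Then $\frac12\ln L(\GGG)\le h(\GGG)\le L(\GGG)$. Hence bounded regret on all groups is attainable if and only if $L(\GGG)<\infty$.
\end{corollary}
\begin{proof}
Given a sequence of length $L\ge2$, ask about $x_1,\dots,x_{L-1}$ in turn with $p=1/L$, stopping at the first answer ``in''. Such an answer occurs with probability $1-(1-1/L)^{L-1}\ge1/2$, which gives the lower bound.

Now take any path in a questionnaire. For each ``out'' edge on it, choose a group belonging to a leaf below the sibling ``in'' edge. This gives a sequence of the required kind, so the path has at most $L(\GGG)$ ``out'' edges. Since $p\ln(1/p)\le1-p$, the expectation defining $h(\GGG)$ is at most the expected number of such edges.
\end{proof}

\subsection*{Simple examples}

Let $X$ be infinite. If $\GGG$ consists of $X$ and all singletons, bounded regret is impossible. If $\GGG$ consists of the complements of all sets of size at most $k$, then $L(\GGG)=k+1$ and the regret is $O(\ln N+k)$. Both families are infinite, and both have finite Littlestone dimension.

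Next let $\GGG$ consist of all subsets of an $m$-element set $X$. Asking about every signal with $p=1/\e$ shows that $h(\GGG)\ge m/\e$. In a contest, let $G_x$ be the rival's log loss advantage over the steps with signal $x$. Then $S=\sum_x\max(G_x,0)\le\sum_x\e^{G_x-1}$, and so $A(\Lambda_{\GGG})=m/\e$. By Corollary~\ref{cor:main},
$$
  R_N(\Lambda_{\GGG})\sim m/\e\qquad\text{when $N\to\infty$ and $\ln N=o(m)$}.
$$
Theorem~\ref{thm:known} gives about $m\ln2$ here, and treating the signals separately gives $m\ln N$.

\begin{remark}
The lower bounds of Section~\ref{sec:main} can fail without the log loss function. Let $\GGG$ consist of the singletons of an infinite $X$ only. Treating the signals separately gives regret $\ln N$, although $A(\Lambda_{\GGG})=\infty$.
\end{remark}

\section{Prediction of binary outcomes}
\label{sec:binary}

In this section $\Omega=\{0,1\}$, and a prediction is identified with the probability of $1$. Put $\logit p:=\ln\frac p{1-p}$ and $\phi_\lambda(x,p):=\lambda(x,p,0)-\lambda(x,p,1)$. The \emph{curvature} of $\lambda\in\LLL$ is the function
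$$
  w_\lambda(x,p,q):=\frac{\phi_\lambda(x,q)-\phi_\lambda(x,p)}{\logit q-\logit p},\qquad p\ne q.
$$
We will see that it takes values in $[0,1]$; for the log loss function it equals $1$. Let
$$
  \kappa(\Lambda):=\sup\frac1{\sqrt T}\E\sup_{\lambda\in\Lambda}\sum_{t=1}^T\varepsilon_tw_\lambda(\zeta_t).
$$
Here $\varepsilon_t$ are independent uniform signs, and the outer supremum is over all $T\ge1$ and all triples $\zeta_t=(x,p,q)$ depending on $\varepsilon_1,\dots,\varepsilon_{t-1}$. This is a normalized sequential Rademacher complexity. It is finite exactly when the class of curvatures can be learned online, under the absolute loss, with regret $O(\sqrt T)$ \cite{RST}.

\begin{theorem}\label{thm:curved}
Suppose that $w_\lambda\ge c>0$ for all $\lambda\in\Lambda$. Then
$$
  C^{-1}\kappa(\Lambda)^2\le A(\Lambda)\le2c^{-2}\kappa(\Lambda)^2.
$$
Hence, if $\Lambda$ also contains the log loss function, $R_N(\Lambda)$ equals $\ln N+\kappa(\Lambda)^2$ up to a factor depending only on $c$.
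\end{theorem}

\noindent
This theorem is also proved in Section~\ref{sec:special}.

\subsection*{The dependence on the number of loss functions}

We return to the question asked in \cite{CV09}. No signals are needed. For $m=1,\dots,M$, let $\lambda^m(p,\omega)$ be the log loss of the prediction $\max(p,\frac{m-1}M)$. These loss functions are proper and $1$-mixable.

\begin{theorem}\label{thm:finite}
For all $M\ge1$ and $N\ge2$,
$$
  R_N(\{\lambda^1,\dots,\lambda^M\})\ge\ln\bigl(M(N-1)+1\bigr)\ge\ln(MN)-\frac1{N-1}.
$$
\end{theorem}

The proof makes the loss functions wake up one after another, as in lower bounds for adaptive regret \cite{AKCV}, and uses Shtarkov's distribution \cite{Sht}.

\begin{proof}
Reality keeps a reference forecast $p_t$. She chooses $\omega_t=1$ if $\pi_t\le p_t$ and $\omega_t=0$ otherwise. Under each $\lambda^m$, Learner then loses at least as much as the reference forecaster. It suffices to make the regret of the latter large on every sequence of outcomes.

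There are $M$ stages of length $T$. In stage $k$ the predictions of the experts and of the reference forecaster lie in $I_k:=(\frac{k-1}M,\frac kM)$. On $I_k$, the function $\lambda^m$ is the log loss if $m\le k$ and does not depend on the prediction if $m>k$. In particular, all regrets under $\lambda^k$ are zero when stage $k$ begins.

Each stage will have a winner, which is a pair of an expert and a loss function. In stage $k$, the expert who won the previous stage (if $k>1$) keeps his loss function, and all other experts are paired with $\lambda^k$. Let $\ln c_n$ be the current regret against the pair of Expert $n$. The experts predict distinct constants $\gamma^n\in I_k$, which define product distributions $P_n$ on $\{0,1\}^T$. The reference forecaster uses the conditional probabilities of
$$
  P(\omega):=\frac1Z\max_nc_nP_n(\omega),\qquad Z:=\sum_\omega\max_nc_nP_n(\omega).
$$
Changing one $0$ in $\omega$ to $1$ multiplies $P(\omega)$ by a factor between the smallest and the largest of the odds $\gamma^n/(1-\gamma^n)$. So these conditional probabilities do lie in $I_k$.

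The winner is a pair attaining the maximum at the realized $\omega$, and the regret against it is $\ln Z$. By the law of large numbers, $Z\to\sum_nc_n$ as $T\to\infty$. Thus the limit of $Z$ is $N$ in the first stage and grows by $N-1$ in each later stage.
\end{proof}

\section{Defensive forecasting and the proofs of Theorems \ref{thm:main} and \ref{thm:order}}
\label{sec:proof}

We first describe Learner's strategy. The rest of the proof rests on a stability property: when $A(\Lambda)$ is finite, two forecasters that are close in relative entropy have close cumulative losses under all $\lambda\in\Lambda$ at once.

We omit the argument $\Lambda$ from now on. Let $D(\cdot\|\cdot)$ be relative entropy and let $H(p,q)^2:=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Recall that $H(p,q)^2\le D(p\|q)$.

\subsection*{Bounds for one step}

\begin{lemma}\label{lem:step}
Let $g_j:=g(x,p,q,j)$ and $H:=H(p,q)$. Then:
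\begin{enumerate}
\item[(a)] $-D(p\|q)\le\sum_jp_jg_j\le0$;
\item[(b)] $\|g_j\|\le4H/\sqrt{\min(p_j,q_j)}$;
\item[(c)] $\|g_j\|\le\ln(p_j/q_j)+4H/\sqrt{p_j}$ whenever $q_j\le p_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\lambda$. By (\ref{eq:L}), $\sum p_j\e^{g_j}\le1$ and $\sum q_j\e^{-g_j}\le1$. The upper bound in (a) follows by Jensen's inequality. The lower bound follows by summing
\begin{equation}\label{eq:young}
  -p_jg_j\le p_j\ln(p_j/q_j)-p_j+q_j\e^{-g_j},
\end{equation}
which is an instance of $\ln y\le y-1$. Next,
$$
  \sum_j\bigl(\sqrt{p_j}\,\e^{g_j/2}-\sqrt{q_j}\,\e^{-g_j/2}\bigr)^2\le2-2\sum_j\sqrt{p_jq_j}=H^2.
$$
If $g_j\ge0$, this gives $\sqrt{p_j}\,\e^{g_j/2}\le\sqrt{q_j}+H\le\sqrt{p_j}+2H$, whence $g_j\le4H/\sqrt{p_j}$. If $g_j\le0$, it gives $\sqrt{q_j}\,\e^{-g_j/2}\le\sqrt{p_j}+H$. This implies both $-g_j\le4H/\sqrt{q_j}$ and $-g_j\le\ln(p_j/q_j)+2H/\sqrt{p_j}$.
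\end{proof}

Since $g(x,p,q,j)-g(x,p',q,j)=g(x,p,p',j)$, part (b) shows that $g$ is norm-continuous in $p$.

\subsection*{The algorithm}

Here we prove $R_N\le r_N$. The algorithm is defensive forecasting \cite{CV09,CKZV} with the exponential supermartingale replaced by a value function, as in drifting games \cite{Sch}.

Fix $r>r_N$ and $\epsilon>0$. Let $\varphi(y):=\min(1,\max(0,(y-r)/\epsilon))$ and
$$
  V(f):=\sup_{\text{contests}}\E_P\varphi\bigl(\sup(f+G_{P,\Gamma})\bigr),\qquad f\in\ell^\infty(\Lambda).
$$
The function $V$ is Lipschitz, takes values in $[0,1]$, and satisfies $V(f)\ge\varphi(\sup f)$ and $V(0)<1/N$. Moreover, for all $x$, $p$, and $\gamma$,
\begin{equation}\label{eq:super}
  \sum_jp_jV\bigl(f+g(x,p,\gamma,j)\bigr)\le V(f).
\end{equation}
To see this, start a contest with the step $(x,p,\gamma)$ and continue after outcome $j$ with a contest nearly optimal for $f+g(x,p,\gamma,j)$. The lengths can be equalized by steps in which the two forecasts coincide.

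Choose $\delta_t>0$ with $\sum_t\delta_t<1/N-V(0)$, and let $u\in\PPP$ be uniform.

\bigskip
\noindent\textsc{Defensive forecasting for a family of loss functions}\nopagebreak

\smallskip
\noindent
$f^n_0:=0$, $n=1,\dots,N$.\\
FOR $t=1,2,\dots$:\\
\hspace*{2em}Read $x_t$ and $\gamma^1_t,\dots,\gamma^N_t$.\\
\hspace*{2em}For $\mu$ in the closed simplex put $\pi(\mu):=(1-\delta_t)\mu+\delta_tu$ and\\
\hspace*{4em}$F_j(\mu):=\sum_nV\bigl(f^n_{t-1}+g(x_t,\pi(\mu),\gamma^n_t,j)\bigr)$.\\
\hspace*{2em}Find $\mu$ with $F_j(\mu)\le\sum_nV(f^n_{t-1})+N\delta_t$ for all $j\in\Omega$.\\
\hspace*{2em}Predict $\pi_t:=\pi(\mu)$ and read $\omega_t$.\\
\hspace*{2em}Set $f^n_t:=f^n_{t-1}+g(x_t,\pi_t,\gamma^n_t,\omega_t)$, $n=1,\dots,N$.\\
END FOR

\bigskip
\noindent
Let us check that the required $\mu$ exists. By (\ref{eq:super}) and $0\le F_j\le N$,
$$
  \sum_j\mu_jF_j(\mu)\le\sum_nV(f^n_{t-1})+N\delta_t.
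$$
So every $\mu$ satisfies the $j$th requirement for some $j$ in its support. Each requirement defines a closed set, and by the Knaster--Kuratowski--Mazurkiewicz lemma these sets have a common point.

The algorithm keeps $\sum_nV(f^n_t)<1$. Therefore $\sup f^n_t<r+\epsilon$ for all $n$ and $t$, and $R_N\le r_N$ follows.

\subsection*{Geometry of the value function}

In this and the next subsection we assume $A<\infty$. Define
$$
  U(f):=\sup_{\text{contests}}\E_P\sup(f+G_{P,\Gamma}),\qquad f\in\ell^\infty(\Lambda).
$$
This function is convex, monotone, and $1$-Lipschitz. We have $U(f)\ge\sup f$, $U(0)=A$, and $U(f+c)=U(f)+c$ for constants $c$. Inequality (\ref{eq:super}) holds for $U$, with the same proof. We will show that $U$ is smooth in the directions that matter. Passing between martingale inequalities and smooth convex functions is a classical idea; see \cite{Pis}, and \cite{FRS} for its use in online learning.

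For $z\in\ell^\infty(\Lambda)$, let $|z|_U\in[0,\infty]$ be the least $\sigma$ such that
$$
  U(f+yz)+U(f-yz)-2U(f)\le\sigma^2y^2\qquad\text{for all $f$ and all $y>0$}.
$$
The functional $|\cdot|_U$ is absolutely homogeneous. Its unit ball is convex because $U$ is, so it satisfies the triangle inequality.

\begin{lemma}\label{lem:martingale}
If $Z_1,\dots,Z_T$ are $\ell^\infty(\Lambda)$-valued martingale differences on a finite probability space and all $|Z_t|_U$ are finite, then
$$
  \E\sup\sum_tZ_t\le\Bigl(2A\sum_t\E|Z_t|_U^2\Bigr)^{1/2}.
$$
\end{lemma}
\begin{proof}
If $|z|_U<\infty$, the convex function $y\mapsto U(f+yz)$ becomes concave after subtracting $|z|_U^2y^2/2$. Hence it is differentiable, and
$U(f+z)\le U(f)+\mu(z)+|z|_U^2/2$
for any subgradient $\mu$ at $0$ of $U(f+\cdot)$ on a finite-dimensional space containing $z$. Since $\mu$ is linear, $\E U(f+Z)\le U(f)+\E|Z|_U^2/2$ for every $Z$ with mean zero and finitely many values. By iteration, for $a>0$,
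$$
  a\E\sup\sum_tZ_t\le\E U\Bigl(a\sum_tZ_t\Bigr)\le A+\frac{a^2}2\sum_t\E|Z_t|_U^2.
$$
It remains to optimize over $a$.
\end{proof}

\begin{lemma}\label{lem:smooth}
$|g(x,p,q,j)|_U^2\le20H(p,q)^2/\min(p_j,q_j)$.
\end{lemma}
\begin{proof}
First consider any $a,b\in\PPP$. Put $d:=D(a\|b)$ and
$z_i:=g(x,a,b,i)-\sum_ka_kg(x,a,b,k)$.
Then $\sum_ia_iz_i=0$, and $z_i\le g(x,a,b,i)+d$ by Lemma~\ref{lem:step}(a). Thus $\sum_ia_iU(f+z_i)\le U(f)+d$ for every $f$. Let $\mu$ be a subgradient at $0$ of $U(f+\cdot)$ on the span of the $z_i$. The numbers $U(f+z_i)-U(f)-\mu(z_i)$ are non-negative and their $a$-average is at most $d$. So the $j$th of them is at most $d/a_j$.

Apply this with $f+sz_j$ in place of $f$. For the convex function $v(s):=U(f+sz_j)$ and its right derivative $v'$, we obtain
$$
  v(s+1)-v(s)-v'(s)\le d/a_j
$$
at all points of differentiability, and so at all $s$ by right continuity. As $v'$ is non-decreasing, this implies $v'(s+\frac12)-v'(s)\le2d/a_j$. Hence, for $y>0$,
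\begin{equation}\label{eq:second}
  v(y)+v(-y)-2v(0)=\int_0^y\bigl(v'(s)-v'(s-y)\bigr)\dd s\le(4y^2+2y)\frac d{a_j}.
\end{equation}

We remove the linear term by subdivision. Let $p\ne q$ and $\theta(s):=(1-s)p+sq$. For $k=1,\dots,n$, let $d_k$ and $z^k$ be the $d$ and $z_j$ above for $a=\theta(\frac{k-1}n)$ and $b=\theta(\frac kn)$. By Lemma~\ref{lem:step}(a),
$$
  \Bigl\|g(x,p,q,j)-\sum_kz^k\Bigr\|\le\sum_kd_k=O(1/n).
$$
Put $\Sigma_n:=\sum_k\sqrt{d_k}$ and $\alpha_k:=\sqrt{d_k}/\Sigma_n$. The vector $y\sum_kz^k$ is the convex combination, with weights $\alpha_k$, of the vectors $(y/\alpha_k)z^k$. By convexity and (\ref{eq:second}),
\begin{equation}\label{eq:subdivided}
  U\Bigl(f+y\sum_kz^k\Bigr)+U\Bigl(f-y\sum_kz^k\Bigr)-2U(f)
  \le\frac{4y^2\Sigma_n^2+2y\sum_kd_k}{\min(p_j,q_j)}.
\end{equation}
The Cauchy--Schwarz inequality gives $(\sqrt{p_i}+\sqrt{q_i})^2\le\theta_i(s)/(s(1-s))$. So, by Taylor's formula for $d_k$,
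$$
  \lim_n\Sigma_n=\int_0^1\Bigl(\frac12\sum_i\frac{(q_i-p_i)^2}{\theta_i(s)}\Bigr)^{1/2}\dd s
  \le\frac{H(p,q)}{\sqrt2}\int_0^1\frac{\dd s}{\sqrt{s(1-s)}}\le\sqrt5\,H(p,q).
$$
Let $n\to\infty$ in (\ref{eq:subdivided}).
\end{proof}

\subsection*{Proof of the stability property}

For $\beta\in(0,1]$ define the concave increasing function
$$
  \Psi_\beta(y):=\sqrt{\bigl(A+\ln(1/\beta)\bigr)y}+y.
$$

\begin{lemma}\label{lem:stability}
Let $(x,P,Q)$ be a contest and let $D:=D(P\|Q)$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$,\quad $\E_P\sup(-G_{P,Q})\le(1+\epsilon)D+C_\epsilon\sqrt{AD}$.
\item[(b)] If $P'$ is a distribution with $\beta P'\le P$, then, for either sign,
$$
  \E_{P'}\sup(\pm G_{P,Q})\le C\Psi_\beta(D/\beta).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the two parts together, taking $P'=P$ and $\beta=1$ in (a). Fix $\delta\in(0,\e^{-2}]$.

Consider a history $s$ with $P'(s)>0$. Let $p,q,p'$ be the three conditional distributions at $s$, and put
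$$
  g_j:=g(x_s,p,q,j),\qquad d:=D(p\|q),\qquad w:=\beta P'(s)/P(s)\le1.
$$
Since $\beta P'(sj)\le P(sj)$, we have $p'_j\le p_j/w$. We add the subscript $t$ for the values at the random history preceding step $t$. By the chain rule for relative entropy,
\begin{equation}\label{eq:chain}
  \E_{P'}\sum_td_t/w_t\le D/\beta.
\end{equation}

Call an outcome $j$ \emph{bad} at $s$ if $q_j<\delta p_j$, and \emph{good} otherwise. Let $b:=\sum_{\rm bad}p_j$. All terms of $d=\sum_j(p_j\ln(p_j/q_j)-p_j+q_j)$ are non-negative, so
\begin{equation}\label{eq:bad1}
  b\le\frac d{\ln(1/\delta)-1}\le d,\qquad\sum_{\rm bad}p_j\ln\frac{p_j}{q_j}\le2d.
\end{equation}
By Lemma~\ref{lem:step}(c),
\begin{equation}\label{eq:bad2}
  \sum_{\rm bad}p_j\|g_j\|\le\sum_{\rm bad}p_j\ln\frac{p_j}{q_j}+4\sqrt{Kbd}.
\end{equation}

With $J$ the next outcome, split the increment of $G_{P,Q}$ as $g_J=Z+Y$, where
$$
  Z:=\III_{\{J\text{ good}\}}g_J-\sum_{\rm good}p'_jg_j,
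  \qquad
  Y:=\III_{\{J\text{ bad}\}}g_J+\sum_{\rm good}p'_jg_j.
$$
The $Z_t$ are martingale differences under $P'$. By the triangle inequality and Lemma~\ref{lem:smooth},
$$
  \E_{p'}|Z|_U^2\le4\sum_{\rm good}p'_j|g_j|_U^2\le\frac{80Kd}{\delta w}.
$$
Lemma~\ref{lem:martingale} and (\ref{eq:chain}) now give
\begin{equation}\label{eq:noise}
  \E_{P'}\sup\Bigl(\pm\sum_tZ_t\Bigr)\le\sqrt{\frac{160KAD}{\delta\beta}}.
\end{equation}

(a) Summing (\ref{eq:young}) over the good $j$ gives
$-\sum_{\rm good}p_jg_j\le\sum_{\rm good}p_j\ln(p_j/q_j)+b$.
Together with (\ref{eq:bad2}), this yields $\E_p\sup(-Y)\le d+b+4\sqrt{Kbd}$. By (\ref{eq:bad1}), the right-hand side is at most $(1+\epsilon)d$ when $\delta$ is small enough in terms of $\epsilon$ and $K$. Sum over $t$ and add (\ref{eq:noise}).

(b) Take $\delta=\e^{-2}$ and write
$$
  Y=\III_{\{J\text{ bad}\}}g_J+\sum_jp_jg_j-\sum_{\rm bad}p_jg_j+\sum_{\rm good}(p'_j-p_j)g_j.
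$$
By (\ref{eq:bad1}), (\ref{eq:bad2}), and Lemma~\ref{lem:step}(a), the first three terms have expected norm at most $Cd/w$ under $p'$. For the last term, use Lemma~\ref{lem:step}(b) and
$$
  |p'_j-p_j|\le2\sqrt{p_j/w}\;\Bigl|\sqrt{p'_j}-\sqrt{p_j}\Bigr|.
$$
They show that its norm is at most $C\sqrt{d/w}\sqrt{D(p'\|p)}$. The Cauchy--Schwarz inequality, the chain rule, and (\ref{eq:chain}) give
$$
  \E_{P'}\sum_t\|Y_t\|\le CD/\beta+C\sqrt{(D/\beta)\,D(P'\|P)}.
$$
Since $D(P'\|P)\le\ln(1/\beta)$, adding (\ref{eq:noise}) completes the proof.
\end{proof}

\subsection*{Reduction of contests to the game}

A bound on the log loss regret limits the total relative entropy between a truthful expert and Learner. If a contest is repeated many times, Learner must therefore be nearly truthful in one of the repetitions.

\begin{lemma}\label{lem:blocks}
Suppose that $\Lambda$ contains the log loss function, $A<\infty$, and Learner can guarantee regret $\rho$ against $N$ experts. Then, for every contest $(x,P,\Gamma)$ and every distribution $P'$ with $\beta P'\le P$,
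$$
  \E_{P'}\sup G_{P,\Gamma}\le\rho+C\Psi_\beta\Bigl(\frac{2\rho}{\beta N}\Bigr).
$$
\end{lemma}
\begin{proof}
Play $N-1$ blocks, each of the length of the contest. When the history within the current block is $s$, the signal is $x_s$. In block $i$, Expert $i$ predicts $\gamma_s$ and all other experts predict $p_s$. Let $\omega^i$ be the outcomes in block $i$. Given the earlier blocks, Learner's strategy defines a distribution $Q_i$ for $\omega^i$.

The log loss guarantee against Expert $N$ says that $\sum_i\ln(P(\omega^i)/Q_i(\omega^i))\le\rho$. Take the expectation with the blocks drawn independently from $P$. We find an $i$ such that
\begin{equation}\label{eq:goodblock}
  \E D(P\|Q_i)\le\frac\rho{N-1}\le\frac{2\rho}N.
\end{equation}

Now draw $\omega^1,\dots,\omega^{i-1}$ from $P$ and $\omega^i$ from $P'$, all independently. Fix $\epsilon>0$. Choose $\lambda^*\in\Lambda$, as a function of $\omega^i$ alone, at which $G_{P,\Gamma}(\omega^i)$ is within $\epsilon$ of its supremum. The regret against Expert $i$ before block $i$ is $F:=-\sum_{k<i}G_{P,Q_k}(\omega^k)$. By Lemma~\ref{lem:step}(a), $\E F(\lambda)\ge0$ for each fixed $\lambda$. By independence, $\E F(\lambda^*)\ge0$.

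The guarantee against Expert $i$ gives $F+G_{Q_i,\Gamma}(\omega^i)\le\rho$. So the expected value of $G_{Q_i,\Gamma}(\omega^i)$ at $\lambda^*$ is at most $\rho$. Since $G_{P,\Gamma}=G_{P,Q_i}+G_{Q_i,\Gamma}$,
$$
  \E_{P'}\sup G_{P,\Gamma}\le\epsilon+\rho+\E\sup G_{P,Q_i}(\omega^i).
$$
Apply Lemma~\ref{lem:stability}(b) given the earlier blocks, and then use the concavity of $\Psi_\beta$ and (\ref{eq:goodblock}).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:order}}

For (\ref{eq:upper}) we may assume $A<\infty$, and it suffices to bound $r_N$. We condition on the tail event, as in Marton's approach to concentration \cite{Mar}. Let $r<r_N$ and $0<\alpha<1/N$. Some contest $(x,P,\Gamma)$ has $P(S>r)\ge\alpha$. For $y\in(0,1)$ put $P_y:=(1-y)P(\cdot\mid S>r)+yP$. This distribution is strictly positive, and $D(P_y\|P)\le\ln(1/\alpha)$. Since $G_{P,\Gamma}=-G_{P_y,P}+G_{P_y,\Gamma}$, Lemma~\ref{lem:stability}(a) gives
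$$
  \E_{P_y}S\le(1+\epsilon)\ln(1/\alpha)+C_\epsilon\sqrt{A\ln(1/\alpha)}+A.
$$
The limit of the left-hand side as $y\to0$ exceeds $r$. Letting $\alpha\uparrow1/N$ and $r\uparrow r_N$ proves (\ref{eq:upper}).

For (\ref{eq:lower}), suppose that Learner can guarantee $\rho$. Let the experts predict distinct constant vectors, which define product distributions $P_n$ on $\Omega^T$. Learner's distribution is then at least $\e^{-\rho}\max_nP_n$. The total mass of $\max_nP_n$ tends to $N$ as $T\to\infty$, so $\rho\ge\ln N$.

A contest has finitely many sequences of outcomes. Hence $A(\Lambda)$ is the supremum of $A(\Lambda')$ over the finite subfamilies $\Lambda'$ containing the log loss function. Learner guarantees $\rho$ for each of them, so we may assume that $\Lambda$ is finite, and then $A<\infty$. Lemma~\ref{lem:blocks} with $P'=P$ and $\beta=1$ gives
$$
  A\le\rho+C\sqrt{A\rho/N}+C\rho/N.
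$$
Solving this quadratic inequality in $\sqrt{A/\rho}$ yields $A\le(1+C/\sqrt N)\rho$.
\qed

\subsection*{Proof of Theorem \ref{thm:main}}

We have already shown that $R_N\le r_N$. Suppose that $\Lambda$ contains the log loss function and Learner can guarantee $\rho$. By (\ref{eq:lower}), $A+\ln N\le C\rho$.

Let $r<r_N$, and take a contest $(x,P,\Gamma)$ with $P(S>r)\ge1/(2N)$. We make this event slightly more likely. Put
$$
  P':=P(\cdot\mid S>r),\qquad\beta:=\frac{\ln N}N,\qquad\tilde P:=(1-\beta)P+\beta P'.
$$
Then $\tilde P/P\le1+2\ln N$, and $\E_P\ln(\tilde P/P)\le0$. Therefore
$$
  D(\tilde P\|P)=(1-\beta)\E_P\ln\frac{\tilde P}P+\beta\E_{P'}\ln\frac{\tilde P}P\le\beta\ln(1+2\ln N).
$$
Write $G_{P,\Gamma}=-G_{\tilde P,P}+G_{\tilde P,\Gamma}$. As $\beta P'\le\tilde P$, we can apply Lemma~\ref{lem:stability}(b) to the first term and Lemma~\ref{lem:blocks} to the second:
$$
  r<\E_{P'}S\le C\Psi_\beta\bigl(\ln(1+2\ln N)\bigr)+\rho+C\Psi_\beta\Bigl(\frac{2\rho}{\ln N}\Bigr).
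$$
Both arguments of $\Psi_\beta$ are at most $C\rho\ln\ln N/\ln N$, and $A+\ln(1/\beta)\le C\rho$. Hence $r\le\rho\bigl(1+C\sqrt{\ln\ln N/\ln N}\bigr)$.
\qed

\section{Proofs of Theorems \ref{thm:groups} and \ref{thm:curved}}
\label{sec:special}

\subsection*{Specialist evaluators}

The last claim of Theorem~\ref{thm:groups} follows from the first two and Corollary~\ref{cor:main}.

To prove $A\ge h(\GGG)$, turn a questionnaire into a contest. Fix an outcome $j$ to stand for ``in''. At a node labelled $(x,p)$, use the signal $x$, give $j$ true probability $p$, and let the rival give it probability close to $1$. After a leaf is reached, the rival copies the true forecasts. On the group belonging to that leaf, his advantage is close to $\sum_{\text{``in''}}\ln(1/p)$.

It remains to prove $A\le Ch$, where $h:=h(\GGG)$. We may assume that $\GGG$ is finite. We use chaining over learners that see only a random subsample of the steps. This idea is due to Alon et al.\ \cite{ABDMNY}, who used it for the Littlestone dimension.

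\emph{Step 1: a predictor of membership.}
For $\mathcal V\subseteq\GGG$ and a signal $x$, let $\mathcal V_1$ consist of the groups in $\mathcal V$ that contain $x$, and let $\mathcal V_0:=\mathcal V\setminus\mathcal V_1$. Put $\psi(\mathcal V,x):=\e^{h(\mathcal V_1)-h(\mathcal V)}\in(0,1]$ if $\mathcal V_1\ne\emptyset$, and $\psi(\mathcal V,x):=0$ otherwise. Whenever the subfamily concerned is non-empty,
\begin{equation}\label{eq:drop}
  h(\mathcal V)-h(\mathcal V_1)=\ln(1/\psi),\qquad h(\mathcal V)-h(\mathcal V_0)\ge\psi/\e.
\end{equation}
Only the inequality with $\psi>0$ needs proof. Join questionnaires for $\mathcal V_1$ and $\mathcal V_0$ under a root labelled $(x,p)$, where $p:=\psi/\e$. This gives
$$
  h(\mathcal V)\ge p\bigl(\ln(1/p)+h(\mathcal V_1)\bigr)+(1-p)h(\mathcal V_0)
  =p\bigl(1+h(\mathcal V)\bigr)+(1-p)h(\mathcal V_0),
$$
and so $h(\mathcal V)-h(\mathcal V_0)\ge p$.

\emph{Step 2: continuous time.}
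Fix a contest. At each step, the exponential of the rival's gain under $\lambda_0$ has conditional mean at most $1$. Dividing it by this mean can only increase the gain on every group. The result is a positive variable with mean $1$ and finitely many values. Its law is a mixture of laws with mean $1$ and at most two atoms.

We can therefore generate it by choosing a component at random and running $\e^{W_t-t/2}$ until it hits one of the atoms, where $W$ is a Brownian motion. We then draw the outcome from its conditional law given this value. Concatenating the steps, we obtain a Brownian motion $W$, an integrable stopping time $\tau$, and a predictable step process $x(t)$ such that
\begin{equation}\label{eq:brownian}
  S\le\max_{B\in\GGG}\int\III_B(x(t))\,\bigl(\mathrm dW_t-\tfrac12\dd t\bigr).
\end{equation}
All integrals and sums in this proof are over $[0,\tau]$. Let $B^*$ attain the maximum, and put $\chi(t):=\III_{B^*}(x(t))$ and $v:=\E\int\chi\dd t<\infty$. The process $\chi$ is not adapted. However, all our integrands are step functions, so their integrals are defined pathwise.

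\emph{Step 3: approximations.}
Let $\Pi_0,\Pi_1,\dots$ be Poisson processes, $\Pi_k$ of rate $2^k$, independent of each other and of everything above. Let $\mathcal V_k(t)$ consist of the groups that agree with $B^*$ at $x(u)$ for all $u\in\Pi_k$ with $u<t$. Put $a_k(t):=\psi(\mathcal V_k(t),x(t))$. Summing (\ref{eq:drop}), we get
\begin{equation}\label{eq:mistakes}
  \sum_{u\in\Pi_k:\,\chi(u)=1}\ln\frac1{a_k(u)}+\sum_{u\in\Pi_k:\,\chi(u)=0}\frac{a_k(u)}\e\le h.
\end{equation}
In particular, $\sum_{u\in\Pi_k}|\chi(u)-a_k(u)|\le\e h$. Given the variables of Step 2, $a_k(t)$ depends only on the points of $\Pi_k$ before $t$. The compensation formula for Poisson processes gives
\begin{equation}\label{eq:approx}
  \E\int|\chi-a_k|\dd t\le\e\,2^{-k}h.
\end{equation}
The same bound holds with any fixed $B$ in place of $B^*$, and then the integrands are predictable. By It\^o's isometry and the finiteness of $\GGG$, it follows that $\int a_k\dd W\to\int\chi\dd W$ in $L^1$.

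\emph{Step 4: guessing the answers.}
Put $\delta_k:=2^{-k-6}$. We imitate $a_k$ by a predictable process $\tilde a_k(t):=\psi(\tilde{\mathcal V}_k(t),x(t))$, starting from $\tilde{\mathcal V}_k(0)=\GGG$. At each $u\in\Pi_k$, use fresh randomness to guess ``in'' with probability $(1-\delta_k)\tilde a_k(u)$, and ``out'' otherwise. Keep the groups that agree with the guess.

If all guesses agree with $\chi$, then $\tilde a_k=a_k$. Let $\e^{-\ell_k}$ be the probability of this event given the variables of Steps 2 and 3. For $\delta\le1/2$ we have $-\ln(1-\delta)\le2\delta$ and, by convexity, $-\ln(1-(1-\delta)a)\le a\ln(1/\delta)$ for $a\in[0,1]$. So (\ref{eq:mistakes}) implies
$\ell_k\le\e h\ln(1/\delta_k)+2\delta_k\sum_{u\in\Pi_k}\chi(u)$, and hence
\begin{equation}\label{eq:code}
  \E\ell_k\le C(k+1)h+v/32.
\end{equation}

\emph{Step 5: chaining.}
Put $c_k:=a_k-a_{k-1}$ and $\tilde c_k:=\tilde a_k-\tilde a_{k-1}$, all quantities with index $-1$ being $0$. For $y>0$, the variable $\exp(y\int\tilde c_k\dd W-\frac{y^2}2\int\tilde c_k^2\dd t)$ has mean at most $1$. Restrict it to the event that all guesses at levels $k$ and $k-1$ are right:
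$$
  \E\exp\Bigl(y\int c_k\dd W-\frac{y^2}2\int c_k^2\dd t-\ell_k-\ell_{k-1}\Bigr)\le1.
$$
Jensen's inequality and optimization over $y$ give
$$
  \E\int c_k\dd W\le\Bigl(2\E(\ell_k+\ell_{k-1})\,\E\int c_k^2\dd t\Bigr)^{1/2}.
$$
By (\ref{eq:approx}), $\E\int c_0^2\dd t\le v+\e h$, and $\E\int c_k^2\dd t\le3\e\,2^{-k}h$ for $k\ge1$. By (\ref{eq:code}), level $0$ therefore contributes at most $v/4+C\sqrt{h(h+v)}$. Level $k\ge1$ contributes at most $C\sqrt{(k+1)2^{-k}h(h+v)}$. Summing over $k$ and using (\ref{eq:brownian}), we obtain
$$
  \E S\le\frac v4+C\sqrt{h(h+v)}-\frac v2\le Ch.
$$
This proves Theorem~\ref{thm:groups}.
\qed

\subsection*{Binary outcomes}

We suppress the signal. We have $\phi_\lambda(q)-\phi_\lambda(p)=g(p,q,1)-g(p,q,0)$ at $\lambda$. Adding Lemma~\ref{lem:step}(a) for $(p,q)$ and for $(q,p)$ gives
$$
  0\le(q-p)\bigl(\phi_\lambda(q)-\phi_\lambda(p)\bigr)\le(q-p)(\logit q-\logit p),
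$$
so $w_\lambda\in[0,1]$. The same lemma shows that $g(p,q,\omega)$ differs from $(\omega-p)(\phi_\lambda(q)-\phi_\lambda(p))$ by at most $D(p\|q)$. Subdividing the interval between $p$ and $q$ gives the standard representation
\begin{equation}\label{eq:integral}
  \lambda(p,\omega)-\lambda(q,\omega)=\int_p^q(\omega-\theta)\dd\phi_\lambda(\theta).
\end{equation}

\emph{The lower bound.}
Assume $A<\infty$, and put $l:=\logit q-\logit p$. If $|l|\le1$, then $H(p,q)^2\le Cp(1-p)l^2$, and the probabilities that $p$ and $q$ give to each outcome are within a factor of $\e$. Lemma~\ref{lem:smooth} then gives $|g(p,q,1)-g(p,q,0)|_U\le C|l|$. By the triangle inequality this holds for all $l$. So each function $\lambda\mapsto w_\lambda(\zeta)$ has $|\cdot|_U\le C$, and Lemma~\ref{lem:martingale} gives $\kappa^2\le CA$.

\emph{The upper bound.}
Assume $\kappa<\infty$ and fix a contest. We first truncate the rival's forecasts. Suppose that $p\le\gamma'<\gamma$, where $\logit\gamma'=\logit p+\ln(1/c)$. By (\ref{eq:integral}) and $c\le w_\lambda\le1$,
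$$
  \E_p\sup g(\gamma',\gamma,\omega)\le\int_{\gamma'}^{\gamma}\bigl(p(1-\theta)-c(1-p)\theta\bigr)\dd\logit\theta\le0.
$$
So replacing $\gamma$ by $\gamma'$ does not decrease $\E_PS$. The case $\gamma<p$ is symmetric. We may thus assume that $l_t:=\logit\gamma_t-\logit p_t$ always satisfies $|l_t|\le\ln(1/c)$.

Then $\theta(1-\theta)\ge c\,p_t(1-p_t)$ for $\theta$ between $p_t$ and $\gamma_t$, and so
$$
  \int_{p_t}^{\gamma_t}(\theta-p_t)\dd\phi_\lambda(\theta)\ge c\,D(p_t\|\gamma_t)\ge\frac{c^2}2\,p_t(1-p_t)\,l_t^2.
$$
Put $\xi_t:=(\omega_t-p_t)l_t$, $v:=\sum_t\E\xi_t^2$, and $\zeta_t:=(x_t,p_t,\gamma_t)$ (any triple if $l_t=0$). By (\ref{eq:integral}),
$$
  \E_PS\le\E\sup_\lambda\sum_t\xi_tw_\lambda(\zeta_t)-\frac{c^2v}2.
$$
It suffices to bound the first term by $2\kappa\sqrt v$, since $2\kappa\sqrt v-c^2v/2\le2\kappa^2/c^2$.

Keep the tree of triples $\zeta_t$ fixed. By continuity we may assume that all $p_t$ and $l_t$ are rational and $l_t\ne0$. Then all values of the $\xi_t$ are multiples of a number $\sigma>0$, which can be taken arbitrarily small. Generate each $\xi_t$ by running a symmetric random walk with steps $\pm\sigma$ until it hits one of the two possible values, using the triple $\zeta_t$ throughout. The sum becomes $\sigma\sum_{i\le\tau}\varepsilon_iw_\lambda(\zeta'_i)$, where the $\zeta'_i$ are predictable and $\tau$ is a stopping time with $\E\tau=v/\sigma^2$.

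Cut this sum into blocks of $m:=\lceil\E\tau\rceil$ terms. Within a block, the supremum over $\lambda$ of the partial sums is a submartingale, so stopping does not increase its mean. Given the past, each block that is started therefore has expected supremum at most $\sigma\kappa\sqrt m$. The expected number of blocks started is $\E\lceil\tau/m\rceil\le2$. The total is at most $2\sigma\kappa\sqrt m$, which tends to $2\kappa\sqrt v$ as $\sigma\to0$. This proves the inequalities of Theorem~\ref{thm:curved}, and its last claim follows from Corollary~\ref{cor:main}.
\qed

\end{document}
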